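# Minimax Recovery of Marginal Distributions in Gaussian Copula Models with High Missing Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian copula imputation requires the marginal distribution of every variable. Under missingness at random (MAR), the observed values of a variable form a biased sample, so convergence rates for the empirical distribution and the Bayesian bootstrap no longer apply.

In this study, we determine the minimax rates for continuous margins, up to factors $n^{o(1)}$. Suppose that each pair of variables is observed together with probability at least $q=n^{-\alpha}$. The MAR mechanism is otherwise arbitrary: it may be nonmonotone or deterministic, and it need not produce any complete case. The rate for the correlation matrix is $(nq^3)^{-1/2}$. The uniform rate for the distribution function of a variable with latent multiple correlation $\rho$ is $n^{-\tau(\alpha,\rho)}$, where $\tau$ is explicit and has three regimes. At a fixed missing rate, $\tau=\min(1/2,1-\rho^2)$. The threshold for consistent estimation is $\alpha=\min(1/3,1-\rho^2)$.

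A single procedure attains these rates without knowing $q$, $\rho$ or the mechanism. It is the Bayesian bootstrap with weights updated by the copula likelihood, which is a form of Hoff's rank posterior.

## 1 Introduction

Manufacturing records, clinical studies and surveys can have more missing entries than observed ones. The usual working assumption is MAR (Rubin, 1976), under which the probability of a missingness pattern may depend on the entries that the pattern reveals. This class is large. It includes deterministic sampling rules, and also mechanisms that no sequential observation process can generate (Robins and Gill, 1997).

Gaussian copulas are widely used to impute such data. Hoff (2007) introduced their rank likelihood, and Hoff, Niu and Wellner (2014) proved its local asymptotic normality for complete data. Under MAR, the empirical margins are biased. Kertel and Pauly (2022) addressed this bias with an EM algorithm. Feldman and Kowal (2024), the closest work to ours, read the margins from the latent variables of the rank posterior and gave consistency results without rates. Kim et al. (2025) pointed out the lack of rates and proposed the Bayesian bootstrap-based Gaussian copula (BBGC) for high missing rates. Their bound concerns an independent sample from the margin itself, which MAR does not supply.

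Rates are known in neighboring problems. Chérief-Abdellatif and Näf (2026) obtain nonparametric posterior contraction under nonmonotone MAR with a positivity condition, and Zou et al. (2026) study a maximum likelihood counterpart. For treatment effects, limited overlap can produce slow rates (Khan and Tamer, 2010), and a recent preprint (arXiv:2612.45279) gives minimax rates for extrapolation beyond the overlap region. These results do not cover unrestricted copula margins under general MAR without positivity.

In this paper, we find the minimax exponent for that problem as a function of the missing rate and the strength of dependence, and we prove that the rank posterior attains it. The proof has two main parts. One is a stability inequality valid for every MAR mechanism. The other compares the rank likelihood with an ordinary likelihood, up to a polylogarithmic error on the log scale. This comparison is needed because missingness that is ignorable given the values need not be ignorable given only the ranks.

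Section 2 introduces the setting, and Section 3 states the model and results. Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Fix $p\ge2$ and $\lambda\in(0,1)$. Let $\mathcal R$ be the set of $p\times p$ correlation matrices whose eigenvalues are at least $\lambda$. For $s\subset\{1,\dots,p\}$, the corresponding subvector and principal submatrix are $z_s$ and $R_s$. We write $\phi$, $\phi_\sigma$ and $\phi_R$ for the densities of $N(0,1)$, $N(0,\sigma^2)$ and $N(0,R)$. Put
$$L=4\sqrt{\log n},\qquad I=[-L,L].$$

We write $a\lesssim b$ for $a\le Cb$, and $a\preceq b$ for $a\le n^{o(1)}b$. These factors may depend on $p$, $\lambda$, the prior and other parameters held fixed. They are uniform over the true model, and $n$ is always sufficiently large.

### 2.2 Gaussian Copula Model

Let $Z\sim N(0,R)$ with $R\in\mathcal R$, and let $X_j=F_j^{-1}(\Phi(Z_j))$, where the $F_j$ are arbitrary continuous distribution functions. Define
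$$\mu_j=E(Z_j\mid Z_{-j}),\qquad \rho_j^2=\operatorname{Var}\mu_j,\qquad \sigma_j^2=1-\rho_j^2.$$

We observe $n$ independent copies of $(S,X_S)$, where $S$ is the set of observed coordinates. MAR means that
$$P(S=s\mid Z=z)=\pi_s(z_s)$$
for measurable functions $\pi_s\ge0$ whose sum is one. Write $M_j=1(j\in S)$ and $q_{jk}=P(j,k\in S)$.

Let $\mathcal P(q)$ consist of all such models with $\min_{j\ne k}q_{jk}\ge q$. Let $\mathcal P_j(q,\rho)$ be the subclass with $\rho_j\le\rho$.

### 2.3 Bayesian Bootstrap

Let $x_{j,1}<\dots<x_{j,n_j}$ be the observed values in column $j$. We use the following version of the Bayesian bootstrap (Rubin, 1981):
$$\tilde F_j(x_{j,k})=\omega_{j,0}+\dots+\omega_{j,k-1},\qquad(\omega_{j,0},\dots,\omega_{j,n_j})\sim\mathrm{Dir}(1,\dots,1).\tag{1}$$
Its mean is $k/(n_j+1)$, as for the adjusted bootstrap of Kim et al. (2025). Away from the observed values, $\tilde F_j$ may be extended to a distribution function in any way.

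## 3 Likelihood-weighted Bayesian Bootstrap

### 3.1 Observed Margins under MAR

The following lemma collects the consequences of MAR that replace positivity. Let $g_j$ be the subdensity of the observed $Z_j$, so that $P(j\in S,Z_j\in dz)=g_j(z)\,dz$.

**Lemma 3.1.** *Under any MAR mechanism, the following hold almost everywhere.*

*(i) The probability $e_j=P(j\in S\mid Z=z)$ does not depend on $z_j$, and $g_j(z)=E[M_j\phi_{\sigma_j}(z-\mu_j)]$. If $P(j\in S)\ge q$, then*
$$g_j(z)\ge\frac q2\,\phi_{\sigma_j}\Big(|z|+\rho_j\sqrt{2\log(4/q)}\Big).\tag{2}$$

*(ii) For $j\ne k$, there are functions $u,v\ge0$ with $P(j,k\in S\mid Z=z)=u(z_{-j})+v(z_{-k})$.*

*(iii) $E[(R_S^{-1}Z_S)_j\mid Z_j=z,\ j\in S]=-(\log g_j)'(z)$.*

### 3.2 Model

BBGC draws its bootstrap weights without consulting the other columns. We instead let the copula likelihood update them.

Give the correlation parameter $\Gamma$ a prior on $\mathcal R$ whose density is bounded away from zero. The normalized inverse-Wishart prior restricted to $\mathcal R$ is an example. Put $w_{ij}=\Phi^{-1}(\tilde F_j(X_{ij}))$ for observed entries, and weight (1) by the copula density of each observed row. After a change of variables, and with the latent values restricted to $I$, the posterior is
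$$\Pi(d\Gamma,dw\mid\text{data})\propto\mathcal L(\Gamma,w)\,1(w\in\mathcal D)\,dw\,\Pi(d\Gamma),\qquad\mathcal L(\Gamma,w)=\prod_{i=1}^n\phi_{\Gamma_{S_i}}(w_{i,S_i}).\tag{3}$$
Here $\mathcal D$ is the set of arrays with entries in $I$ and the observed ordering in each column. Apart from the restrictions to $\mathcal R$ and $I$, this is the posterior of Hoff (2007), and $\tilde F_j$ is the margin adjustment of Feldman and Kowal (2024).

### 3.3 Convergence Rates

Let $q=q_n\le1/2$ satisfy $q=n^{-\alpha+o(1)}$, where $0\le\alpha<1$. A fixed missing rate corresponds to $\alpha=0$. For $0\le\rho<1$, define
$$T(\alpha,\rho)=\begin{cases}\dfrac12\Big(1-\dfrac{\alpha}{1-2\rho^2}\Big),&\rho^2<\frac12\text{ and }\alpha\le(1-2\rho^2)^2,\\[2mm]\Big(\sqrt{(1-\alpha)(1-\rho^2)}-\rho\sqrt\alpha\Big)_+^2,&\text{otherwise,}\end{cases}$$
and
$$\tau_0(\alpha)=\tfrac12(1-3\alpha)_+,\qquad\tau(\alpha,\rho)=\min\{\tau_0(\alpha),T(\alpha,\rho)\}.$$

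**Theorem 3.2 (Posterior convergence rates).** *For every $\gamma>0$,*
$$\sup_{\mathcal P(q)}E\,\Pi\big(\|\Gamma-R\|>n^{-\tau_0+\gamma}\mid\text{data}\big)\to0,$$
$$\sup_{\mathcal P_j(q,\rho)}E\,\Pi\big(\|\tilde F_j-F_j\|_\infty>n^{-\tau+\gamma}\mid\text{data}\big)\to0.$$

**Theorem 3.3 (Minimax lower bounds).** *Let $0<\rho<1-\lambda$. For every $\gamma>0$, all large $n$ and all estimators $\hat R$ and $\hat F_j$,*
$$\sup_{\mathcal P_j(q,\rho)}P\big(\|\hat R-R\|>n^{-\tau_0-\gamma}\big)\ge\tfrac14,\qquad\sup_{\mathcal P_j(q,\rho)}P\big(\|\hat F_j-F_j\|_\infty>n^{-\tau-\gamma}\big)\ge\tfrac14.$$
*If $\alpha>\min(1/3,1-\rho^2)$, no estimator of $F_j$ is uniformly consistent over this class.*

The upper bound carries over to imputation. Given a new row $(S,X_S)$, compute its scores $\Phi^{-1}(\tilde F_j(X_j))$ and clip them to $I$. Draw the remaining scores from their conditional law under $N(0,\Gamma)$, and transform them by $\tilde F_j^{-1}\circ\Phi$. Let $d_{\rm imp}$ be the Kolmogorov distance between this imputation law and the true conditional law, averaged over the new row.

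**Corollary 3.4.** *For every $\gamma>0$, $E\,\Pi(d_{\rm imp}>n^{-\tau+\gamma}\mid\text{data})\to0$ uniformly over $\bigcap_j\mathcal P_j(q,\rho)$.*

### 3.4 Stability under Marginal Transformations

Let $\mathcal H$ consist of the coordinatewise maps $h=(h_1,\dots,h_p)$ for which each $h_j$ is increasing, bi-Lipschitz and equal to the identity outside $I$. Consider the alternative model in which $h(Z)\sim N(0,\Gamma)$ and the mechanism is unchanged. Its observed-data log-likelihood ratio is
$$\Lambda=\log\frac{\phi_{\Gamma_S}(h(Z)_S)\prod_{j\in S}h_j'(Z_j)}{\phi_{R_S}(Z_S)}.$$
Put $\mathcal K(\Gamma,h)=-E\Lambda$ and $H^2(\Gamma,h)=E(e^{\Lambda/2}-1)^2$. MAR gives $Ee^\Lambda=1$, so $0\le H^2\le\mathcal K$. Under the true model, the observed $h_j(Z_j)$ has subdensity $J_j=(g_j/h_j')\circ h_j^{-1}$.

**Proposition 3.5.** *Let the true model lie in $\mathcal P(q)$ with $q\ge1/n$. Let $(\Gamma,h)\in\mathcal R\times\mathcal H$, and suppose that each $\log J_j$ is $O(L)$-Lipschitz on $I$. If $\mathcal K(\Gamma,h)\le\varepsilon^2$ with $\varepsilon\ge n^{-1/2}$, then*
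$$\|\Gamma-R\|\preceq\varepsilon q^{-3/2}.$$

### 3.5 Gibbs Sampling Procedure

The posterior (3) can be sampled as in Hoff (2007).

- **Step A.** Draw each observed score from its Gaussian full conditional, truncated to lie in $I$ between its neighbors in rank. Draw the missing scores without truncation.
- **Step B.** Update $\Gamma$ by a kernel that preserves its full conditional on $\mathcal R$.
- **Step C.** Set $\tilde F_j(X_{ij})=\Phi(w_{ij})$ at the observed entries, and impute.

## 4 Examples

Two mechanisms account for the lower bounds. In both, only $X_j$ can be missing, and it is correlated with a single other variable $X_k$.

In the first, $X_j$ is recorded when $Z_k$ falls in a central window of probability $q$. There are about $nq$ usable rows, and the regressor has spread of order $q$. This gives the rate $(nq^3)^{-1/2}$.

In the second, $X_j$ is recorded when $Z_k$ exceeds its upper $q$-quantile. The lower tail of $X_j$ is then rarely observed, which gives the exponent $T$ even when $R$ is known. For $q=1/2$, the observed distribution function at the true median equals $1/2-\arcsin(\rho)/\pi$. Hence the unweighted bootstrap margin in BBGC is inconsistent whenever $\rho>0$.

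| | $\alpha=0$ | $\alpha=0.1$ | $\alpha=0.2$ | $\alpha=0.3$ |
|---|---|---|---|---|
| $\rho^2=0.2$ | 0.50 | 0.35 | 0.20 | 0.05 |
| $\rho^2=0.5$ | 0.50 | 0.20 | 0.10 | 0.04 |
| $\rho^2=0.8$ | 0.20 | 0.02 | 0 | 0 |

*Table 1: The minimax exponent $\tau(\alpha,\rho)$.*

Table 1 shows that strong dependence makes the margins harder to learn, because it lets the mechanism hide a tail more completely.

## 5 Conclusion

We determined the minimax exponents for the margins and the correlation matrix under arbitrary MAR mechanisms, and showed that one posterior attains them. The results assume a fixed dimension and a known eigenvalue bound. They do not identify the $n^{o(1)}$ factors or establish coverage of credible sets.

Continuity of the margins cannot simply be dropped. If $X_1=1(Z_1>0)$ and $X_2$ is observed exactly when $X_1=1$, every correlation fits the observed law for a suitable $F_2$. A theory for mixed data must therefore restrict the mechanism.

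## 6 Appendix

### 6.1 Proof of Lemma 3.1

(i) We have $e_j=1-\sum_{s\not\ni j}\pi_s(z_s)$. Hence $M_j$ and $Z_j$ are independent given $Z_{-j}$, which gives the formula for $g_j$. The event $|\mu_j|>\rho_j\sqrt{2\log(4/q)}$ has probability at most $q/2$, and (2) follows.

(ii) The probability equals $e_j+e_k-1+\sum_{s\cap\{j,k\}=\emptyset}\pi_s$, which has the form $u(z_{-j})+v(z_{-k})$. Subtract $\operatorname{ess\,inf}_{z_k}u$ from $u$ and add it to $v$. Since the sum is nonnegative, both terms become nonnegative.

(iii) For smooth compactly supported $b$, Stein's identity shows that $f=b'(Z_j)-(R^{-1}Z)_jb(Z_j)$ has mean zero. Moreover, $E(f\mid Z_s)$ equals $b'(Z_j)-(R_s^{-1}Z_s)_jb(Z_j)$ if $j\in s$, and zero otherwise. Thus
$$0=\sum_sE[\pi_s(Z_s)f]=E\big[M_j\{b'(Z_j)-(R_S^{-1}Z_S)_jb(Z_j)\}\big].$$
Integration by parts gives the claim. ∎

We record three consequences. If $P(j\in S)\ge1/n$, then for $z\in I$ and fixed $k\ge1$,
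$$g_j(z)\ge n^{-C},\qquad|(\log g_j)^{(k)}(z)|\lesssim L^k,\qquad E[e^{|Z|/L}\mid Z_j=z,\ j\in S]\lesssim1.\tag{4}$$
The first follows from (2). For the second, use $|\phi_{\sigma_j}^{(k)}(x)|\lesssim(1+|x|)^k\phi_{\sigma_j}(x)$ in the mixture. The part with $|z-\mu_j|>C'L$ contributes less than $n^{-C}$ when $C'$ is large, so $|g_j^{(k)}|\lesssim L^kg_j$. Splitting at $|Z|=C'L$ proves the third.

### 6.2 Proof of Proposition 3.5

Let $\mathcal V=H_0^1(I)^p$, with functions extended by zero. Write $a_S=(a_j(Z_j))_{j\in S}$ and $\langle a,b\rangle=\sum_j\int_Ig_ja_jb_j$. We first need a uniform bound that remains useful where $g_j$ is polynomially small.

**Lemma 6.1.** *Let $\Gamma\in\mathcal R$. For bounded $f$ and $k$, the solution $a\in\mathcal V$ of*
$$\langle a',b'\rangle+E[a_S^T\Gamma_S^{-1}b_S]=\langle f,b\rangle+\langle k,b'\rangle\quad\text{for all }b\in\mathcal V\tag{5}$$
*satisfies $\|a\|_\infty+\|a'\|_\infty\preceq\|f\|_\infty+\|k\|_\infty$.*

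*Proof.* Define $(Va)_j(z)=E[(\Gamma_S^{-1}a_S)_j\mid Z_j=z,\ j\in S]$. This operator is symmetric for $\langle\cdot,\cdot\rangle$, satisfies $1/p\le V\le1/\lambda$, and has norm $O(1)$ on $L^\infty$. In particular, (5) has a unique solution.

The equation reads $(g_j(a_j'-k_j))'=g_j(Va-f)_j$. On an interval of length $1/L$, the function $g_j$ varies by a bounded factor, and the average of $a_j'-k_j$ is $O(L\|a\|_\infty+\|k\|_\infty)$. Hence
$$\|a'\|_\infty\lesssim L\|a\|_\infty+\|f\|_\infty+\|k\|_\infty,$$
and it suffices to bound $\|a\|_\infty$.

Choose $a^0\in\mathcal V$ with $(a_j^0)'=k_j-c_j/g_j$ for suitable constants $c_j$. Then $\|a^0\|_\infty\le4L\|k\|_\infty$, and $a-a^0$ solves (5) with data $(f-Va^0,0)$. We may therefore assume $k=0$.

Put $[a,b]=\langle a',b'\rangle+\langle a,b\rangle/\lambda$, and define $\mathcal T$ by $[\mathcal Tf,b]=\langle f,b\rangle$. The scalar maximum principle gives $\|\mathcal Tf\|_\infty\le\lambda\|f\|_\infty$. The equation becomes
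$$(1-\mathcal A)a=\mathcal Tf,\qquad\mathcal A=\mathcal T(1/\lambda-V).$$
The operator $\mathcal A$ has norm $O(1)$ on $L^\infty$. It is compact and self-adjoint for $[\cdot,\cdot]$, with spectrum in $[0,1-\lambda/p]$.

Suppose that $b$ vanishes at both ends of an interval of length at most $L^{-1/2}$. Substituting $y=b\sqrt{\phi_{\sigma_j}(\cdot-\mu)}$ and applying Wirtinger's inequality on that interval gives
$$\int b'^2\phi_{\sigma_j}(\cdot-\mu)\ge\int\Big(y'^2-\frac{y^2}{2\sigma_j^2}\Big)\ge\Big(\pi^2L-\frac1{2\lambda}\Big)\int b^2\phi_{\sigma_j}(\cdot-\mu).$$
By Lemma 3.1(i), the same inequality holds with weight $g_j$. Vanishing on a grid of this mesh imposes $O(L^{3/2})$ linear conditions. By the min-max principle, $\mathcal A$ therefore has only $O(L^{3/2})$ eigenvalues $\nu_i$ above $C/L$.

We remove these eigenvalues with a polynomial, as in the analysis of conjugate gradients (Axelsson and Lindskog, 1986). Let
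$$\psi(x)=x^d\prod_i\frac{x-\nu_i}{1-\nu_i},\qquad d=\Big\lceil\frac{C_1\log n}{\log L}\Big\rceil,\qquad\chi(x)=\frac{1-\psi(x)}{1-x}.$$
Then $a=\chi(\mathcal A)\mathcal Tf+\psi(\mathcal A)a$. The polynomial $\chi$ has degree $o(\log n)$, and the absolute values of its coefficients sum to $n^{o(1)}$. So the first term is $\preceq\|f\|_\infty$ uniformly.

On the spectrum, $|\psi|\le n^{-C_1/2}$. Also $[a,a]^{1/2}\lesssim\|f\|_\infty$, while (4) gives $\|b\|_\infty\le n^C[b,b]^{1/2}$ on $\mathcal V$. For large $C_1$, the second term is at most $\|f\|_\infty$. ∎

**Lemma 6.2.** *Let $\mathcal S$ be a family of patterns with $\|\Gamma_s-R_s\|\le\beta\le n^{-c}$ for $s\in\mathcal S$, where $c>0$ is fixed. There is $h^\circ\in\mathcal H$ with $\|h^\circ-\mathrm{id}\|_\infty\preceq\beta$ such that, for every $h\in\mathcal H$ and $z\in I$,*
$$\int_Ig_j(h_j-h_j^\circ)^2\preceq\mathcal E,\qquad|h_j(z)-z|\preceq\beta+\sqrt{\mathcal E/g_j(z)},$$
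*where $\mathcal E=\mathcal K(\Gamma,h)+n^{-1}+\sum_{s\notin\mathcal S}P(S=s)\|\Gamma_s-R_s\|^2$.*

*Proof.* Put $Y=(\Gamma_S^{-1}-R_S^{-1})Z_S$ and $f_j(z)=-E[1(S\in\mathcal S)Y_j\mid Z_j=z,\ j\in S]$. By (4), $\|f\|_\infty\preceq\beta$. Lemma 6.1 and the contraction principle give a solution of (5) with $k=a'^2/(1+a')$ and $\|a\|_\infty+\|a'\|_\infty\preceq\beta$.

Set $h^\circ=\mathrm{id}+a$ and $b=h-h^\circ$. Expanding $\mathcal K$, and using (5) and Lemma 3.1(iii) for the linear terms, gives
$$\mathcal K(\Gamma,h)-\mathcal K(\Gamma,h^\circ)=\tfrac12E[b_S^T\Gamma_S^{-1}b_S]+\sum_j\int_Ig_j\,\Psi\Big(\frac{h_j'}{h_j^{\circ\prime}}\Big)+E[1(S\notin\mathcal S)\,b_S^TY],\tag{6}$$
where $\Psi(x)=x-1-\log x\ge(\sqrt x-1)^2$. We have $\mathcal K(\Gamma,h^\circ)\ge0$ and $E[1(S\notin\mathcal S)|Y|^2]\preceq\mathcal E$. Cauchy–Schwarz therefore yields
$$\int_Ig_j\Big\{b_j^2+\big(\sqrt{h_j'}-\sqrt{h_j^{\circ\prime}}\big)^2\Big\}\preceq\mathcal E.$$

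Take an interval of length $1/L$ containing $z$. On it, both $\min|b_j|$ and $\int|b_j'|$ are $\preceq\sqrt{\mathcal E/g_j(z)}$. For the latter, use Cauchy–Schwarz and $\int_I(h_j'+h_j^{\circ\prime})=4L$. The pointwise bound follows. ∎

We now prove the proposition. Fix $\gamma\in(0,1/2)$ and put $t=n^\gamma$. The exponents in the factors $t^C$ below do not depend on $\gamma$.

**Step 1: Choose a pair.** For a pair $A=\{j,k\}$, let $\Delta_A=|\Gamma_{jk}-R_{jk}|$. Choose $A^*$ to maximize $\Delta_Aq_A^\gamma$, and put
$$\Delta=\Delta_{A^*},\qquad m=q_{A^*},\qquad\eta=\varepsilon/\sqrt m,\qquad\delta=\eta/m.$$
Every $\Delta_A$ is at most $t\Delta$, and $m\ge q$. Since $\gamma$ is arbitrary, it suffices to prove $\Delta\lesssim t^C\delta$. We may assume $\delta\le1/t$, so that $m\ge t^2\varepsilon^2\ge t^2/n$.

Call a pair *light* if $q_A<mt$. Every other pair has $\Delta_A\le\Delta t^{-\gamma}$. If $s$ contains a light pair, then for every pair $A\subset s$,
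$$P(S=s)\Delta_A^2\le\min(mt,q_A)(m/q_A)^{2\gamma}\Delta^2\le mt\Delta^2.$$
Apply Lemma 6.2 with $\mathcal S$ the patterns containing no light pair. We may take $\beta=p\Delta t^{-\gamma}$, and $\mathcal E\lesssim mt\Delta^2+\varepsilon^2\lesssim mt$. In particular,
$$|h_j(z)-z|\preceq\beta+\eta\qquad\text{whenever }g_j(z)\ge mt^3.\tag{7}$$

We also claim that
$$J_j(h_j(z))\lesssim\max\{g_j(z),mt^3\}.\tag{8}$$
Let $x=h_j(z)$ and suppose $J_j(x)\ge mt^3$. After a change of variables, the integral bound of Lemma 6.2 gives points $x_\pm$ on either side of $x$, at distances between $1/(2L)$ and $1/L$, with $|h_j^{-1}(x_\pm)-x_\pm|\le1/L$. If there is no room on one side, use the endpoint of $I$ instead. The interval $[h_j^{-1}(x_-),h_j^{-1}(x_+)]$ contains $z$, has length at most $4/L$, and has $g_j$-mass $\gtrsim J_j(x)/L$. Hence $g_j(z)\gtrsim J_j(x)$, proving (8).

**Step 2: Smooth the transformation.** For each $j$, partition $I$ into $O(L^3)$ cells on which $z+h_j(z)$ increases by between $L^{-2}/2$ and $L^{-2}$. Discard the cells of $g_j$-mass below $m/L^4$. Their total mass is $o(m)$.

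Call a remaining cell *heavy* if $g_j\ge mt^3$ throughout it, and *light* otherwise. By (7), a heavy cell and its image under $h_j$ have lengths of order $L^{-2}$. By (8), a light cell and its image have lengths $\succeq t^{-3}$.

Let $\bar g_j$ be the subdensity of the observed $h_j(Z_j)$ under the alternative model. Hellinger distance decreases under marginalization, so
$$\int\Big(\sqrt{g_j}-\sqrt{\bar g_j(h_j)h_j'}\Big)^2\le\varepsilon^2.\tag{9}$$
The masses of a remaining cell under the two models thus have ratio $c=1+O(L^2\eta)$. The alternative is itself a MAR Gaussian copula model, so $\bar g_j$ satisfies the bounds in (4).

On each remaining cell, define $\bar h_j$ by $\bar g_j(\bar h_j)\bar h_j'=c\,g_j$, with $\bar h_j=h_j$ at the endpoints. If the cell has mass $v$, then (9) bounds the integral of $\bar g_j$ between $\bar h_j(z)$ and $h_j(z)$ by $C\varepsilon\sqrt v$. Since $\bar g_j\gtrsim v$ on the image, $|\bar h_j-h_j|\preceq\eta$.

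The derivative $\bar h_j'$ is comparable to the ratio of the image length to the cell length, and
$$(\log\bar h_j')'=(\log g_j)'-(\log\bar g_j)'(\bar h_j)\,\bar h_j'.$$
Consequently $\bar h_j'\ge t^{-4}$, and the $k$th derivatives of $\bar h_j$ and $\log\bar h_j'$ are $\preceq t^{3k}$. On heavy cells they are $\lesssim L^k$.

On a heavy cell, apply the interpolation inequality $\|f'\|_\infty\lesssim\ell^{-1}\|f\|_\infty+\ell^{k-1}\|f^{(k)}\|_\infty$ to $f=\bar h_j-\mathrm{id}$. Take $\ell$ to be an arbitrarily small negative power of $n$, and then $k$ large. With (7), this gives
$$|\bar h_j'-1|\preceq\beta+\eta\qquad\text{on heavy cells.}\tag{10}$$

**Step 3: Use the MAR structure.** Choose a pattern $s\supset A^*$ with $P(S=s)\ge2^{-p}m$, and let $\nu(dz)=\pi_s(z_s)\phi_R(z)\,dz$. Some product $\mathcal B$ of cells, none of them discarded for $j\in s$, has $\nu(\mathcal B)\succeq m$.

For each light pair $\{j,k\}\subset s$, Lemma 3.1(ii) gives $\pi_s\le2\max\{u(z_{-j}),v(z_{-k})\}$, where $Eu,Ev\le mt$. Restrict $\nu$ to a subset of $\mathcal B$, still of mass $\succeq m$, on which the larger term is fixed for every light pair. Select $j$ if that term is $u$, and select $k$ otherwise.

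Let $N\subset s$ contain the selected indices and all indices whose cell is light. Then $U=s\setminus N$ has only heavy cells and contains no light pair.

If all sections of a set $G\subset\mathcal B$ in direction $j$ have length at most $x$, then
$$\nu(G)\lesssim x\quad\text{for every }j,\qquad\nu(G)\lesssim xmt^3\quad\text{for }j\in N.\tag{11}$$
The first bound holds because the conditional density of $Z_j$ is bounded. For a selected index, the second follows in the same way from $\pi_s\le2u(z_{-j})$. For a light cell, use $\pi_s\le e_j(z_{-j})$ and the fact that $\phi_R$ varies by a bounded factor on $\mathcal B$. These show that $\nu(G)$ is at most $Cx$ times the average of $g_j$ over the cell.

**Step 4: Find a point with small derivatives.** Let $\bar\Lambda$ be the expression for $\Lambda$ on pattern $s$, with $\bar h$ in place of $h$. Markov's inequality, applied to $H^2\le\varepsilon^2$ and (9), shows that $|\Lambda|$ and each $|\log(\bar g_j(h_j)h_j'/g_j)|$, $j\in s$, are at most $t\eta$ outside a set of $\nu$-measure $O(m/t^2)$. By Step 2, $|\bar\Lambda|\le t^2\eta$ outside that set.

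Let $f$ be a partial derivative of $\bar\Lambda$ of order at most three. For $y\ge1/n$ and $0<x<1$, we claim that the sections of
$$\{|f|\le y,\ |\partial_jf|>2y/x\}$$
in direction $j$ have length $\lesssim t^5x$.

Indeed, $|\partial_j^kf|\le t^{4k+12}$ for fixed $k\ge1$. On each interval of length $t^{-5}$, a Taylor polynomial $P$ of degree $O(1/\gamma)$ therefore approximates $f$ and its derivative within $1/n$. On each of the boundedly many intervals where $P$ is monotone, the set $\{|P|\le2y,\ |P'|>y/x\}$ has length at most $4x$. Summing proves the claim.

Apply the claim up to three times in a direction $j\in N$ with $x=t^{-9}$, and then once in any direction with $x=mt^{-6}$. By (11), the exceptional sets have total measure $O(m/t)$, which is less than the mass of $\nu$. Hence at some point of $\mathcal B$,
$$|\partial_l\partial_j^k\bar\Lambda|\lesssim t^{35}\delta\qquad(j\in N,\ l\in s,\ k=1,2,3).\tag{12}$$

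**Step 5: Recover the correlations.** Work at this point. Put $\Omega=R_s^{-1}$, $B=\Gamma_s^{-1}$ and $d_j=\bar h_j'$, and let $\approx$ denote equality up to $O(t^C\delta)$. For $j\in N$ and $l\ne j$, (12) gives
$$B_{jl}d_jd_l\approx\Omega_{jl},\qquad B_{jl}\bar h_j''\approx0,\qquad B_{jl}\bar h_j'''\approx0,$$
$$\Omega_{jj}-B_{jj}d_j^2-(B\bar h)_j\bar h_j''+\bar h_j'''/d_j-(\bar h_j''/d_j)^2\approx0.$$

Let $D$ be diagonal, with $D_j=\sqrt{\Omega_{jj}/B_{jj}}$ for $j\in N$ and $D_j=1$ for $j\in U$. Multiplying the last relation by $B_{jl}$ gives $B_{jl}(D_j-d_j)\approx0$. Together with (10), this shows that the rows of $DBD-\Omega$ indexed by $N$ are $O(\vartheta)$, where
$$\vartheta=t^C\delta+n^{o(1)}\Delta t^{-\gamma}.$$

Put $\Sigma=D^{-1}\Gamma_sD^{-1}$, whose eigenvalues are bounded above and away from zero. Since $U$ contains no light pair, $\Sigma_U-R_U=O(\vartheta)$. The $U$-block of the identity
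$$R_s-\Sigma=\Sigma(DBD-\Omega)R_s$$
now shows that the $U$-block of $DBD-\Omega$ is also $O(\vartheta)$. Thus $\Sigma-R_s=O(\vartheta)$. Comparing diagonals gives $D_j=1+O(\vartheta)$, so $\Delta\lesssim\vartheta$. The second term of $\vartheta$ is $o(\Delta)$, and therefore $\Delta\lesssim t^C\delta$. ∎

### 6.3 Proof of Theorem 3.2

Each assertion is trivial when its exponent is zero, so assume $\alpha<1/3$. We work on the event that all $Z_{ij}$ lie in $I$, whose probability is $1-O(n^{-7})$. Define
$$\ell_n=\log\mathcal L(R,Z)-\sum_{i,j}M_{ij}\log\{ng_j(Z_{ij})\}+n\sum_j\int_Ig_j.$$

**Lemma 6.3.** *With probability $1-O(1/L)$, $\int_{\mathcal D}\mathcal L(R,w)\,dw\ge\exp(\ell_n-L^5)$.*

*Proof.* In each column, partition $I$ into cells of length of order $1/L$. Let $N_c$ be the observed count in cell $c$, and let $\lambda_c=EN_c$. Draw $N_c$ new points from $g_j$ restricted to that cell, and assign them to rows according to the observed ranks. This produces a random $w\in\mathcal D$.

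Given the counts, each sorted column of $w$ is an independent copy of the sorted column of $Z$. The density within a cell is comparable to the uniform density, so each order statistic has variance $O(L^{-2}/N_c)$. Hence $E\|w-Z\|^2\lesssim1$.

Let $E_w$ average over the new points. Jensen's inequality, followed by Taylor's formula and (4), bounds the log integral below by
$$\ell_n+\sum_c\log\frac{e^{-\lambda_c}\lambda_c^{N_c}}{N_c!}-\sum_{i,j}M_{ij}y_{ij}(E_ww_{ij}-Z_{ij})-CL^2E_w\|w-Z\|^2,$$
where $y_{ij}=(R_{S_i}^{-1}Z_{i,S_i})_j+(\log g_j)'(Z_{ij})$.

Given the observed part of column $j$, the $y_{ij}$ are independent and centered, with variance $O(L^2)$, by Lemma 3.1(iii) and (4). Their coefficients depend only on that column. Thus the last two terms have expected absolute value $O(L^2)$. By Stirling's formula, each term of the first sum lies between $-(N_c-\lambda_c)^2/\lambda_c-C\log n$ and zero. There are $O(L^2)$ cells, so the total error has expected absolute value $O(L^4)$. Apply Markov's inequality. ∎

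**Lemma 6.4.** *For each $\Gamma\in\mathcal R$, there is $h^\Gamma\in\mathcal H$ such that $W=h^\Gamma(Z)$ satisfies*
$$(\log J_j)'(x)=-E[(\Gamma_S^{-1}W_S)_j\mid W_j=x,\ j\in S]\quad\text{for almost every }x\in I.\tag{13}$$
*Moreover, $\log J_j$ is $O(L)$-Lipschitz on $I$, and $\mathcal K(\Gamma,h^\Gamma)\preceq H^2(\Gamma,h^\Gamma)+1/n$.*

*Proof.* Consider the closed convex set of $p$-tuples $h$ of continuous nondecreasing maps of $I$ fixing its endpoints, extended by the identity. Put
$$Y_j(z)=E[M_j(\Gamma_S^{-1}h(Z)_S)_j\,1(-L\le Z_j\le z)].$$
These functions are Lipschitz uniformly in $h$, and they depend continuously on $h$. As $c$ decreases to $\max Y_j$, the integral $\int_Ig_j/(c-Y_j)$ diverges, uniformly in $h$. So it equals $2L$ at a unique $c_j$, and $c_j-\max Y_j$ is bounded away from zero for fixed $n$.

Send $h$ to the tuple with derivatives $g_j/(c_j-Y_j)$. This map is continuous and has relatively compact range, so Schauder's theorem gives a fixed point. There $J_j\circ h_j=c_j-Y_j$, and differentiation gives (13).

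The Lipschitz bound follows from (4). It implies $J_j\lesssim L$, and hence $-\Lambda\lesssim L^2+|Z|^2$. The last assertion follows from $\mathcal K=E(e^\Lambda-1-\Lambda)$ and $e^x-1-x\lesssim(1+x_-)(e^{x/2}-1)^2$. ∎

Write $W_{ij}=h_j^\Gamma(Z_{ij})$, and let $W_{j,k}$ and $w_{j,k}$ denote the entries of rank $k$ in column $j$. Give both the value $-L$ at rank $0$ and the value $L$ at rank $n_j+1$.

**Lemma 6.5.** *Fix $\Gamma$, $j$ and $x_0\in(-L,L)$, and let $k_0$ be the first rank with $W_{j,k_0}>x_0$. Outside an event of probability $O(n^{-c})$ for every $c$,*
$$\int_{\mathcal D}\mathcal L(\Gamma,w)\exp\Big\{\sqrt{nJ_j(x_0)}\,|w_{j,k_0}-W_{j,k_0}|\Big\}dw\le\exp\{\ell_n-nH^2(\Gamma,h^\Gamma)+L^C\}.$$

*Proof.* Consider one column and suppress its index. Let $N$ be its number of observations, and put $a_k=w_k-W_k$. Let $y_k$ be the relevant coordinate of $\Gamma_{S_i}^{-1}W_{i,S_i}$ in the row of rank $k$.

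The eigenvalues of $\Gamma_s^{-1}$ are at least $1/p$. Hence $\mathcal L(\Gamma,w)/\mathcal L(\Gamma,W)$ is at most the product over columns of $\exp\{-\sum y_ka_k-|a|^2/(2p)\}$. We will show that, for deterministic $|\kappa|\le\sqrt{nJ(x_0)}$,
$$\log\int\exp\Big\{-\sum_ky_ka_k-\frac{|a|^2}{2p}+\kappa a_{k_0}\Big\}dw\le n\int_IJ-\sum_{k=1}^N\log\{nJ(W_k)\}+L^C,\tag{14}$$
where the integral is over the ordered simplex.

This suffices. Use both extreme values of $\kappa$ in the specified column, and $\kappa=0$ in the others. The logarithm of the integral in the lemma is then at most $\ell_n+\sum_i\Lambda_i+L^C$. Since $Ee^{\Lambda/2}=1-H^2/2$, we have $\sum_i\Lambda_i\le-nH^2+L^3$ except with probability $e^{-L^3/2}$.

To prove (14), put $r=nJ+L^8$ and
$$\xi(x)=-\sum_{k\ge1:\,W_k\le x}e^{-L^2(x-W_k)}y_k-\int_{-L}^xe^{-L^2(x-u)}nJ'(u)\,du+\kappa e^{-L^2(x-x_0)}1(x>x_0).$$
With the stated probability, the following bounds hold:
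$$|\xi|\lesssim L^2\sqrt r,\qquad\max_k\int_{W_k}^{W_{k+1}}r\le L^C,\qquad\sum_{k=1}^N\frac1{r(W_k)}\le L^C,$$
$$\Big|\sum_{k=1}^N\frac{\xi(W_k-)}{r(W_k)}-\int_I\frac\xi r\,nJ\Big|\le L^C.\tag{15}$$

We verify them with Bernstein's bound $2\exp\{-x^2/(2v+2bx)\}$ for a deviation of size $x$. It holds for a centered Poisson integral of $f$ when $\int|f|^k\le k!\,vb^{k-2}/2$ for all $k\ge2$. It also holds for a martingale with jumps at most $b$ and predictable variation at most $v$ (van de Geer, 1995).

First take a Poisson$(n)$ sample size. Conditioning on size $n$ afterward multiplies failure probabilities by $O(\sqrt n)$. The points $W_k$ then form a Poisson process on $I$ of intensity $nJ$, with marks $y_k$. By (13), the first two terms of $\xi(x)$ form a centered Poisson integral. By (4), we may take $v\lesssim r(x)$ and $b\lesssim L$. The last term of $\xi(x)$ is at most $\sqrt{r(x)}$ in absolute value. This proves the first bound on a grid of mesh $n^{-2}$. The absolute marks in each grid interval sum to $O(L^4)$ with the stated probability, which extends the bound to $I$.

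The second bound follows from the probability that an interval is empty, and the third from Bernstein's inequality. For the fourth, clip $\xi(x-)$ at $\pm CL^2\sqrt{r(x)}$. The expression becomes a martingale in $x$, with bounded jumps and predictable variation $O(L^5)$. This proves (15).

Now put $Q=r+\xi$ and $Q_k=Q(W_k)$. By (15), $|\xi|\le r/2$, so $Q>0$. The definition of $\xi$ gives
$$Q_k-Q_{k-1}=-y_k+b_k+\kappa1(k=k_0),\qquad b_k=-L^2\int_{W_{k-1}}^{W_k}\xi.$$
Cauchy–Schwarz and (15) give $b_k^2\le L^C(W_k-W_{k-1})$, so $|b|^2\le L^C$. Summation by parts bounds the exponent in (14) by
$$-\sum_{k=0}^NQ_k(a_{k+1}-a_k)+p|b|^2/2.$$
Drop the nonpositive term $-Q_0(w_1-w_0)$, and integrate the other $N$ gaps of $w$ over $(0,\infty)$. The left side of (14) is then at most
$$\sum_{k=0}^NQ_k(W_{k+1}-W_k)-\sum_{k=1}^N\log Q_k+L^C.\tag{16}$$

The first sum is $\int_IQ+O(L^C)$. Indeed, the drift of $Q$ within each gap is at most $L^C$. The jump at $x_0$ contributes at most $\sqrt{r(x_0)}\,(W_{k_0}-x_0)$, which is at most $L^C$ by (15) and the Lipschitz bound for $\log r$.

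For the second sum, use $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. Together with (15) and $|y_k|\lesssim L$, this gives
$$-\sum_k\log Q_k\le-\sum_k\log r(W_k)-\int_I\frac\xi r\,nJ+L^C.$$
Finally, $r\ge nJ$ and $\int_I(Q-\xi nJ/r)=n\int_IJ+O(L^9)$. Substitution in (16) proves (14). ∎

**Concentration of the posterior.** Round $\Gamma$ to an $n^{-2}$-net of $\mathcal R$ of polynomial size. This changes $\log\mathcal L$ by $o(1)$ on $\mathcal D$, and it does not affect the asserted rates. Since $\mathcal R$ is convex with nonempty interior, the prior gives mass at least $n^{-C}$ to the $n^{-2}$-ball about $R$. Lemma 6.3 thus bounds the normalizing constant of (3) below by $\exp(\ell_n-L^C)$.

Sum Lemma 6.5 over the net, the columns, and the points $x_0=h_j^\Gamma(z)$ with $z\in n^{-1}\mathbb Z\cap(-L,L)$. By Markov's inequality, with expected posterior probability tending uniformly to one,
$$H^2(\Gamma,h^\Gamma)\le L^C/n,\qquad|w_{j,k(z)}-W_{j,k(z)}|\le\frac{L^C}{\sqrt{nJ_j(h_j^\Gamma(z))}}\tag{17}$$
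for all these $j$ and $z$. Here $k(z)$ is the rank of the first observed $Z_{ij}$ above $z$.

Lemma 6.4 gives $\mathcal K(\Gamma,h^\Gamma)\preceq1/n$. Proposition 3.5 then gives $\|\Gamma-R\|\preceq n^{-\tau_0}$, which is the first assertion. Lemma 6.2, with $\mathcal S$ containing all patterns, gives
$$|h_j^\Gamma(z)-z|\preceq n^{-\tau_0}+(ng_j(z))^{-1/2}.\tag{18}$$

**The marginal rate.** Put
$$G(\zeta)=1-\alpha-\frac{(\zeta+\rho\sqrt\alpha)^2}{1-\rho^2}.$$
By (2), $ng_j(z)\succeq n^{G(\zeta)}$ when $|z|=\zeta\sqrt{2\log n}\le L$. We have
$$T(\alpha,\rho)=\min_{\zeta\ge0}\Big\{\zeta^2+\tfrac12G(\zeta)_+\Big\}.\tag{19}$$
To see this, note that $G$ vanishes at $\zeta_*=\sqrt{(1-\alpha)(1-\rho^2)}-\rho\sqrt\alpha$. For $\rho^2<1/2$, the function $\zeta^2+G(\zeta)/2$ is minimized at $\rho\sqrt\alpha/(1-2\rho^2)$. This point is at most $\zeta_*$ exactly when $\alpha\le(1-2\rho^2)^2$. In all other cases, the minimum in (19) is attained at $(\zeta_*)_+$.

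Assume $\tau>0$, so that $\zeta_*>0$, and take $0<\gamma<\zeta_*$. Consider the grid points with $|z|\le z_*=(\zeta_*-\gamma)\sqrt{2\log n}$. Within distance one of these points, $ng_j\ge n^c$ for some $c>0$.

By (18), the interval $[z-1/L,z+1/L]$ has an image of length $O(1/L)$. Therefore $J_j(h_j^\Gamma(z))\gtrsim g_j(z)$. With probability tending to one, we also have $Z_{j,k(z)}-z\preceq1/(ng_j(z))$ at all these grid points.

Combining (17)–(19), both $\tilde F_j(x_{j,k(z)})$ and $F_j(x_{j,k(z)})$ differ from $\Phi(z)$ by
$$\preceq\phi(z)\{n^{-\tau_0}+(ng_j(z))^{-1/2}\}\preceq n^{-\tau}.$$
Monotonicity extends the bound to the real line, with an additional error $O(n^{-1}+\Phi(-z_*))$. Since $T\le\zeta_*^2$, this error is $O(n^{-T+2\gamma})$. As $\gamma$ is arbitrarily small, the second assertion follows. ∎

### 6.4 Proof of Theorem 3.3

We use Le Cam's two-point bound. If the Kullback–Leibler divergence between two sample laws is at most $1/2$, every estimator errs by at least half the parameter distance, with probability at least $1/4$, under one of them.

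Fix $k\ne j$. All coordinates other than $j$ are independent, standard normal and always observed. Put $\sigma^2=1-\rho^2$.

**A narrow window.** Observe $X_j$ exactly when $|Z_k|\le c_q$, where this event has probability $q$. Then $c_q\lesssim q$. Let $X_j=\beta Z_k+\epsilon$, with independent standard normal $\epsilon$ and $\beta\in[\rho/(2\sigma),\rho/\sigma]$. These models belong to $\mathcal P_j(q,\rho)$.

The divergence between the sample laws at $\beta$ and $\beta'$ is
$$\tfrac n2(\beta-\beta')^2E[Z_k^21(|Z_k|\le c_q)]\lesssim nq^3(\beta-\beta')^2.$$
Both $R_{jk}=\beta/\sqrt{1+\beta^2}$ and $F_j(1)=\Phi(1/\sqrt{1+\beta^2})$ change by $\gtrsim|\beta-\beta'|$. Taking $|\beta-\beta'|=c\min\{1,(nq^3)^{-1/2}\}$ gives the exponent $\tau_0$ for both parameters. If $\alpha>1/3$, the separation is bounded away from zero.

**A hidden tail.** Fix $R_{jk}=\rho$, and observe $X_j$ exactly when $Z_k>u_q=\Phi^{-1}(1-q)$. Let $\zeta$ attain (19), and put $z_0=\zeta\sqrt{2\log n}$. On $[-z_0-1,-z_0]$,
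$$g_j\le g^*:=q\,\phi_\sigma(z_0+\rho u_q),\qquad ng^*=n^{G(\zeta)+o(1)}.$$

Take a nonzero smooth function $b$ supported in $[-1,0]$, with $|b'|\le1/2$. Compare $F_j=\Phi$ with $F_j=\Phi\circ h_j$, where
$$h_j(z)=z+\theta\,b(z+z_0),\qquad\theta=c\min\{1,(ng^*)^{-1/2}\}.$$
Equation (6), with $\Gamma=R$ and $h^\circ=\mathrm{id}$, bounds the divergence between the sample laws by $Cng^*\theta^2$. This is at most $1/2$ for small $c$. The two margins differ by $\gtrsim\theta\phi(z_0+2)=n^{-T+o(1)}$.

If $\alpha>1-\rho^2$, then $\zeta=0$ and $ng^*\to0$, so the separation is bounded away from zero. Taking the harder of the two constructions proves the theorem. ∎

### 6.5 Proof of Corollary 3.4

Put $\delta=n^{-1}+\|\Gamma-R\|+\max_j\|\tilde F_j-F_j\|_\infty$. It suffices to prove $d_{\rm imp}\preceq\delta$. Since $\pi_s\le1$, we may fix $s$ and average over $Z_s\sim N(0,R_s)$. Values outside $I$ contribute $O(1/n)$.

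Let $w_s$ be the clipped scores of the new row. The total variation distance between the two conditional latent Gaussian laws is
$$\lesssim L\|\Gamma-R\|+\sum_{j\in s}\min(1,|w_j-Z_j|).$$
Since $|\Phi(w_j)-\Phi(Z_j)|\le\delta$, each summand is $\lesssim L\delta/\phi(Z_j)$. Its expectation over $I$ is $\lesssim L^2\delta$.

For $j\notin s$, let $p_j(z\mid Z_s)$ be the true conditional density of $Z_j$. Replacing the threshold $\Phi^{-1}(\tilde F_j(x_j))$ by $\Phi^{-1}(F_j(x_j))$ changes the conditional distribution function by at most
$$\delta\sup_{z\in I}\frac{p_j(z\mid Z_s)}{\phi(z)}+P(Z_j\notin I\mid Z_s).$$
For each $z$, the ratio has mean one. Its logarithm is $O(L)$-Lipschitz on $I$ when $Z_s\in I^s$. A grid of $O(L^2)$ points therefore bounds the mean of the supremum, over such $Z_s$, by $O(L^2)$. Hence $d_{\rm imp}\preceq\delta$, and Theorem 3.2 applies. ∎
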